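\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Kk}{\mathcal K}

\begin{document}

\title[Kernel-Product Complexity of Unbalanced Transport]{The Deterministic Kernel-Product Complexity of\\ Unbalanced Optimal Transport with\\ Kullback--Leibler Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scaling algorithm of Chizat, Peyr\'e, Schmitzer and Vialard solves entropic unbalanced optimal transport using only products with the Gibbs kernel. With Kullback--Leibler marginal penalties of weight $\lambda$ and regularization $\eps$, it gains a digit every $O(\kappa)$ products, where $\kappa=\lambda/\eps$. We determine how much better a deterministic algorithm can do with the same access to the kernel. Let $\kappa\ge16$ and $\delta\le1/100$. In the worst case over probability marginals and nonnegative costs, the number of products needed to compute the transported mass (equivalently, the normalized optimal value) within $\delta$ is, up to universal constants,
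\[
\kappa\,\log\Big(1+\frac{\log(1/\delta)}{\log\kappa}\Big)+\sqrt\kappa\,\log(1/\delta).
\]
The lower bound holds for matrices of size polynomial in $\kappa/\delta$. In the continuous setting it also holds against parallel products and against varying $\eps$. The upper bound uses a new iteration, which replaces the geometric mean in the scaling step by an arithmetic mean with a larger weight. For the Thompson metric in the continuous setting, we show that no deterministic algorithm improves on the original rate.
\end{abstract}

\maketitle

\section{Introduction}

After entropic regularization, an unbalanced optimal transport problem depends on its cost $c$ only through the Gibbs kernel $K=e^{-c/\eps}$. The scaling algorithm of Chizat, Peyr\'e, Schmitzer and Vialard~\cite{CPSV} does not even read the entries of $K$. It only applies $K$ and its transpose to functions, which can often be done by fast convolution. The number of these products is the natural measure of its cost.

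The central convergence result of~\cite{CPSV}, Theorem~3.11, concerns Kullback--Leibler (KL) marginal penalties. If both have weight $\lambda$, each product multiplies the Thompson distance to the optimal scalings by at most $\lambda/(\lambda+\eps)$. This factor depends neither on the cost nor on the spaces, but it is close to $1$ when $\kappa=\lambda/\eps$ is large. Since $\kappa$ is a condition number near the solution, one may hope that $\sqrt\kappa$ products per digit suffice with the same uniformity.

For deterministic algorithms this hope is wrong unless about $\sqrt\kappa\log\kappa$ digits are requested. Even two digits cost of order $\kappa/\log\kappa$ products. On the other hand, the scaling algorithm loses an unbounded factor at every accuracy. This article finds the exact order of the complexity in both parameters.

\subsection{Previous Works}

\subsubsection{Rates for scaling algorithms.}
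Pham et al.~\cite{Pham} derive arithmetic complexity bounds for the unregularized problem from the geometric convergence of the scaling iterates. S\'ejourn\'e, Vialard and Peyr\'e~\cite{SVP} remove the slow translation mode, which improves the factor of~\cite{CPSV} by an amount depending on the cost. For balanced problems, overrelaxation gives local acceleration~\cite{TCDP}, and momentum methods are studied in~\cite{ALOW,ChenXu}. He~\cite{He} proves lower bounds for the Sinkhorn iterations themselves.

\subsubsection{Oracle lower bounds.}
The resisting oracle, and the chain that yields $\sqrt\kappa\log(1/\delta)$ for quadratic problems, go back to Nemirovsky and Yudin~\cite{NY}. Recent bounds cover linear systems~\cite{DEM}, packing and covering programs~\cite{DK} and entropy-smooth functions~\cite{AO}. For value iteration, Goyal and Grand-Cl\'ement~\cite{GG} use a directed chain to rule out faster first-order methods in the uniform norm. We use these ideas, but a chain cannot be hidden by the usual rotation here, since the kernel must stay nonnegative.

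\subsubsection{Distributed algorithms.}
The closest analogue of our bound at fixed accuracy is the $\log\Delta/\log\log\Delta$ round complexity of approximate vertex cover in graphs of degree $\Delta$. The lower bound is due to Kuhn, Moscibroda and Wattenhofer~\cite{KMW}, and the upper bound to Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS}. Their layered densities and large multiplicative steps inspired Sections~\ref{sec:layers} and~\ref{sec:large}, with $\kappa$ in the role of $\log\Delta$.

\subsection{Contributions and Outline}
We consider deterministic algorithms in exact arithmetic, equal KL weights, probability marginals and nonnegative costs. For $\kappa\ge16$ and $0<\delta\le1/100$, we show that computing the transported mass within $\delta$ takes in the worst case a number of products of order
\begin{equation}\label{eq:Q}
Q=\kappa\log\Big(1+\frac{L}{\log\kappa}\Big)+\sqrt\kappa\,L,\qquad L=\log(1/\delta).
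\end{equation}
The table compares $Q$ with $\kappa L$, the count given by the contraction factor of~\cite{CPSV}.
\[
\begin{array}{c|ccccc}
\delta & \text{fixed} & 1/\kappa & e^{-\log^2\kappa} & e^{-\sqrt\kappa} & \le e^{-\sqrt\kappa\log\kappa}\\ \hline
\kappa L & \kappa & \kappa\log\kappa & \kappa\log^2\kappa & \kappa^{3/2} & \kappa L\\
Q & \kappa/\log\kappa & \kappa & \kappa\log\log\kappa & \kappa\log\kappa & \sqrt\kappa\,L
\end{array}
\]
Over a long range of accuracies, $O(\kappa)$ further products thus \emph{double} the number of correct digits, and this is best possible.

Section~\ref{sec:model} states the results, including the optimality of the rate of~\cite{CPSV} in the Thompson metric. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives a matching algorithm.

\subsection{Notation}
$(X,dx)$ and $(Y,dy)$ are probability spaces, $Z$ is their disjoint union, and $|A|$ is the measure of a set. A pair $w=(u,v)$ of bounded functions on $X$ and $Y$ is viewed as one function on $Z$. If one of $\phi,\psi$ lives on $X$ and the other on $Y$, in either order, then $\phi\otimes\psi$ is their product on $X\times Y$. Products of sets follow the same convention. We write $\KL(r|s)=\int (r\log(r/s)-r+s)$ and
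\[
\kappa=\frac\lambda\eps,\qquad\theta=\frac1\kappa,\qquad\nu=\frac1{2\kappa+1},\qquad z=\frac{\kappa}{\kappa+1}.
\]
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants.

\section{Kernel-Product Formulation and Main Results}\label{sec:model}

\subsection{Duality and Transported Mass}
For a bounded kernel $K\ge0$ we consider
\begin{equation}\label{eq:P}
\min_{r\in L^1(X\times Y)}\ \lambda\KL(P^X_\#r|1)+\lambda\KL(P^Y_\#r|1)+\eps\KL(r|K),
\end{equation}
where $P^X_\#r$ and $P^Y_\#r$ are the marginals of $r$. The two measures being compared are thus the reference measures. Multiplying the target densities $1$ by constants would only multiply the optimal plan by a known factor. Nonnegative costs correspond to $0\le K\le1$.

For $w=(u,v)$ let $r_w(x,y)=K(x,y)e^{\kappa(u(x)+v(y))}$, let $m(w)$ be the pair of marginals of $r_w$, and set
\[
f_K(w)=\int_Ze^{-w}+\theta\iint r_w .
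\]
This function is convex, with gradient $m(w)-e^{-w}$. By the duality theorem~\cite[Theorem~3.2]{CPSV}, problem~\eqref{eq:P} has a unique minimizer $r^*$, and its value is $2\lambda+\eps\iint K-\lambda\inf f_K$.

Let $M(K)=\iint r^*$ be the \emph{transported mass}. Optimality of $r^*$ among its multiples shows that the value is also $2\lambda+\eps\iint K-(2\lambda+\eps)M(K)$. Hence
\[
\inf f_K=(2+\theta)M(K),
\]
and computing $M(K)$ within $\delta$ is, up to one product, the same as computing the value within $(2\lambda+\eps)\delta$. If $\sigma^*$ denotes the pair of marginals of $r^*$, expanding the divergences gives
\begin{equation}\label{eq:gap}
f_K(w)-\inf f_K=\KL(\sigma^*|e^{-w})+\theta\,\KL(r^*|r_w).
\end{equation}

\begin{lemma}\label{lem:M}
$M$ is nondecreasing and subadditive, and
\[
M(d\,\one_{A\times B})=\big(d\,(|A||B|)^{\kappa+1}\big)^{\nu}\le d^\nu\sqrt{|A||B|}.
\]
\end{lemma}

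\begin{proof}
Monotonicity is clear, and $f_{K+K'}(\min(w,w'))\le f_K(w)+f_{K'}(w')$. For a block, send $w$ to $+\infty$ outside $A\cup B$. On $A\cup B$, the constants $e^{-u}=M/|A|$ and $e^{-v}=M/|B|$ form a critical point when $M^{2\kappa+1}=d(|A||B|)^{\kappa+1}$.
\end{proof}

Let $\Kk b=\int K(\cdot,y)b(y)\,dy$ and $\Kk^\top a=\int K(x,\cdot)a(x)\,dx$. The scalings of~\cite{CPSV} are $(a,b)=(e^{\kappa u},e^{\kappa v})$, and the scaling iterations alternate
\[
u\leftarrow Sv=-\frac{\log\Kk e^{\kappa v}}{\kappa+1},\qquad
v\leftarrow S'u=-\frac{\log\Kk^\top e^{\kappa u}}{\kappa+1}.
\]
Both maps are $z$-Lipschitz in the uniform norm, which is the Thompson metric on scalings divided by $\kappa$. If $\inf K>0$, their fixed point $w^*$ minimizes $f_K$, and $\sigma^*=e^{-w^*}$.

\begin{example}
For the constant kernel $K=e^{-(2\kappa+1)}$ one has $w^*=1$. Started from $0$, the $\ell$-th scaling update has error exactly $z^\ell$. By~\eqref{eq:gap}, the scaling iterations need $\gtrsim\kappa L$ products to bring the dual gap down to $\delta$.
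\end{example}

\subsection{Product Algorithms}

\begin{definition}
A \emph{product algorithm} is a deterministic procedure that knows the spaces and the parameters, and learns about $K$ only by requesting products $\Kk b$ or $\Kk^\top a$. The functions $a,b$ are bounded and measurable, of any sign, and may depend arbitrarily on earlier answers. A \emph{round} is any finite set of requests made simultaneously, on either or both sides.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\kappa\ge16$ and $0<\delta\le1/100$, and let $Q$ be as in~\eqref{eq:Q}.
\begin{enumerate}
\item On any probability spaces, there is a product algorithm that, for every $0\le K\le1$, uses $O(Q)$ products and returns $M(K)$ within $\delta$, together with $w$ such that $f_K(w)\le\inf f_K+(2+\theta)\delta$.
\item On $X=Y=[0,1]$ with Lebesgue measure, a product algorithm that returns $M(e^{-c/\eps})$ within $\delta$ for all costs $0\le c\le(2\lambda+\eps)L$ needs $\gtrsim Q$ rounds in the worst case.
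\item The bound in \textup{(2)} remains true if each request may use, in place of $K$, the kernel $g(c(x,y))$ for a bounded measurable function $g$ of the algorithm's choice.
\item If $X$ and $Y$ have $I\ge(12Q/\delta)^2$ points with uniform weights, the task in \textup{(2)} needs $\gtrsim Q$ products in the worst case.
\end{enumerate}
\end{theorem}

Part (3) covers the heuristic of gradually decreasing $\eps$ discussed in~\cite[Section~4.4]{CPSV}. In the continuous setting, no schedule has a guarantee better than $Q$. The next result shows that the gain in part (1) disappears if the error is measured as in~\cite[Theorem~3.11]{CPSV}.

\begin{theorem}\label{thm:thompson}
Let $\kappa>0$, $\ell\ge1$ and $X=Y=[0,1]$. For every product algorithm that returns bounded potentials $\hat w$ after $\ell$ rounds, there is a kernel, bounded above and below by positive constants, for which
\[
\|\hat w-w^*\|_\infty\ge\tfrac13\,z^{\ell+1}\|w^*\|_\infty>0 .
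\]
\end{theorem}

For comparison, the scaling iterations started from $0$ have error at most $z^{\ell-1}\|w^*\|_\infty$ after $\ell$ products.

\section{Lower Bounds}\label{sec:lower}

In this section $X=Y=[0,1]$. We build two families of kernels, one for each term of $Q$, and hide both by the same device.

\subsection{Indistinguishable Kernels}
Fix sets $A_1\subset Y$ and $A_2\subset X$ of positive measure, and numbers $\omega_t\in\,]0,1[$. A \emph{splitting} is a successive choice, for $t\ge1$, of sets
\[
J_t\subset A_t,\qquad|J_t|=\omega_t|A_t|,\qquad A_{t+2}=A_t\setminus J_t .
\]
Let $\phi_t=\one_{A_t}-\omega_t^{-1}\one_{J_t}$. This function has mean zero and equals $1$ on $A_{t+2}$. Fix also a bounded function $\phi_0$ on $X$, a bounded kernel $K_0$ and real numbers $\mu_t$, and put
\begin{equation}\label{eq:chain}
K_T=K_0+\sum_{t=1}^T\mu_t\,\phi_{t-1}\otimes\phi_t .
\end{equation}

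\begin{lemma}\label{lem:hide}
For every product algorithm with $\ell$ rounds, there is a splitting such that the algorithm makes the same requests and receives the same answers on all the kernels $K_T$, $T\ge\ell$. If its output is a bounded function on $Z$, the splitting can be chosen so that this output is orthogonal to $\phi_t$ for all $t>\ell$.
\end{lemma}

\begin{proof}
Once the requests of round $t$ are known, use Theorem~\ref{thm:lyap} to choose $J_t\subset A_t$ with $\int_{J_t}g=\omega_t\int_{A_t}g$, both for $g=1$ and for every function $g$ submitted so far on the side of $A_t$. Then $\phi_t$ is orthogonal to all these functions. Answer round $t$ using $K_t$. For $t>\ell$, continue splitting in the same way, with the output added to the list of functions if it is one.

For $T>t$, the difference $K_T-K_t$ is a combination of terms $\phi_{s-1}\otimes\phi_s$ with $s-1\ge t$. Both factors are orthogonal to the functions submitted on their side in round $t$. So $K_T$ gives the same answers as $K_t$ in that round.
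\end{proof}

\subsection{Kernels with Thin Layers}\label{sec:layers}
In the first family, each round uncovers a thin layer on which the kernel is large, and this layer masks the next one. Because mass can be created, a layer of measure $\omega$ can carry a mass of order $\sqrt\omega$. The early layers, where the cost is lowest, must therefore be much thinner than the late ones. This is the source of the double logarithm in $Q$.

\begin{proposition}\label{prop:layers}
Let $\kappa\ge16$ and $n\ge2$. The data in~\eqref{eq:chain} can be chosen so that, for every splitting, $K_{n-1}$ and $K_n$ take values in $[0,1]$ and
\[
M(K_{n-1})-M(K_n)\ge\tfrac12\,\kappa^{\,1-e^{4n/\kappa}} .
\]
\end{proposition}

\begin{proof}
Take $A_1=Y$, $A_2=X$ and $\phi_0=1$. For $1\le t\le n$ set
\[
\omega_t=\kappa^{-8(1+4\theta)^{n-t}},\qquad\pi_t=\tfrac12\,\omega_1\cdots\omega_t,\qquad d_t=\pi_t+\dots+\pi_n,\qquad q_t=\omega_t^{-1}-1,
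\]
and let $\pi_0=1/2$, $K_0=d_1$ and $\mu_t=-\pi_t$. Note that $d_t\le2\pi_t$ and $q_t\pi_t\le\pi_{t-1}$.

Let $T\in\{n-1,n\}$ and fix $(x,y)$. If neither point lies in $J_1\cup\dots\cup J_T$, then $K_T(x,y)$ equals $\pi_n$ for $T=n-1$ and $0$ for $T=n$. Otherwise let $s$ be the least index such that one of the points lies in $J_s$. At $(x,y)$, the product $\phi_{t-1}\otimes\phi_t$ equals $1$ for $t<s$, $-q_s$ for $t=s$, and $0$ for $t\ge s+2$. Thus
\[
K_T(x,y)=d_s+q_s\big(\pi_s+\pi_{s+1}\phi_{s+1}\big),
\]
where $\phi_{s+1}\in\{1,-q_{s+1}\}$ is evaluated at the other point, and its term is absent if $s=T$. The bracket lies in $[0,d_s]$, so
\[
\pi_n\le d_s\le K_T(x,y)\le d_s/\omega_s\le2\pi_{s-1}\le1 .
\]
In particular $K_{n-1}\ge\pi_n$ everywhere, while $K_n\le\sum_s2\pi_{s-1}\one_{J_s}\otimes1$. Lemma~\ref{lem:M} gives $M(K_{n-1})\ge\pi_n^\nu$ and
\[
M(K_n)\le\sum_{s=1}^n(2\pi_{s-1})^\nu\omega_s^{1/2}=(2\pi_n)^\nu\sum_{s=1}^n(\omega_s\cdots\omega_n)^{-\nu}\,\omega_s^{1/2}.
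\]
Summing a geometric series,
\[
\nu\sum_{t=s}^n\log\frac1{\omega_t}\le\frac{\kappa+4}{4(2\kappa+1)}\log\frac1{\omega_s}\le\frac14\log\frac1{\omega_s}.
\]
Moreover $\sum_s\omega_s^{1/4}\le\kappa^{-2}\sum_{i\ge0}e^{-\theta i}\le2/\kappa$. Hence $M(K_n)\le\pi_n^\nu/4$. Finally,
\[
\pi_n^\nu=2^{-\nu}\kappa^{-2\kappa\nu((1+4\theta)^n-1)}\ge\tfrac23\,\kappa^{\,1-e^{4n/\kappa}}.\qedhere
\]
\end{proof}

\subsection{Kernels Supported on a Path}\label{sec:path}
The second family has parameters $\gamma\in\,]0,1[$, $d>0$ and $\beta\ge0$. Take $A_0=X$, $A_1=[0,\gamma]$, $A_2=[0,\gamma^2]$ and $\omega_t=1-\gamma^2$. Put $J_{-1}=Y\setminus A_1$ and $J_0=X\setminus A_2$, and define $\phi_0$ by the same formula as $\phi_t$. Then $|A_t|=\gamma^t$ and $|J_t|=(1-\gamma^2)\gamma^t$ for $t\ge0$.

For $T\ge0$, partition $Z$ into the cells $C_s=J_s$ for $-1\le s\le T$, $C_{T+1}=A_{T+1}$ and $C_{T+2}=A_{T+2}$. Let $K_T$ be constant on each $C_s\times C_{s+1}$ and zero elsewhere, with
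\[
\iint_{C_s\times C_{s+1}}K_T=\begin{cases}\beta d(1-\gamma)&s=-1,\\ d(1-\gamma)\gamma^{s+1}&0\le s\le T,\\ d\gamma^{T+2}&s=T+1.\end{cases}
\]
At a point of $C_s$, the integrals of $K_T$ over $C_{s-1}$ and $C_{s+1}$ are $d\,a_s$ and $d\,b_s$, where
\[
\begin{array}{c|ccccc}
s&-1&0&1,\dots,T&T+1&T+2\\ \hline
a_s&0&\beta/(1+\gamma)&1/(1+\gamma)&1-\gamma&1\\
b_s&\beta&\gamma/(1+\gamma)&\gamma/(1+\gamma)&\gamma&0
\end{array}
\]
Since $a_s+b_s=1$ for $s\ge1$, all the $K_T$ have the same marginals. The difference $K_T-K_{T-1}$ is supported on $A_{T-1}\times A_T$. It is constant on each of the four products of $J_{T-1}$ or $A_{T+1}$ with $J_T$ or $A_{T+2}$. Having zero marginals, it is a multiple of $\phi_{T-1}\otimes\phi_T$, with a coefficient that does not depend on the splitting. So this family has the form~\eqref{eq:chain}.

If $\beta=0$ we discard $J_{-1}$, which does not change $\inf f_{K_T}$. The maps $S,S'$ preserve and contract the functions that are constant on cells. Their fixed point $w^*$ minimizes $f_{K_T}$, and its values $w_s$ solve
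\begin{equation}\label{eq:path}
e^{-(\kappa+1)w_s}=d\,\big(a_se^{\kappa w_{s-1}}+b_se^{\kappa w_{s+1}}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:thompson}]
Take $d=1$, $\beta=1/2$ and $T=\ell+1+2j$, with $j$ so large that $z^{2j}\le1/4$. The vector $(w_s)$ is the fixed point of a $z$-contraction that depends continuously on $\gamma\in[0,1[$. At $\gamma=0$, the solution of~\eqref{eq:path} is $w_{-1}=\nu\log2$ and $w_s=(-z)^s\nu\log2$ for $s\ge0$. Hence, for small $\gamma>0$,
\[
|w_{\ell+1}-w_T|>\tfrac23\,z^{\ell+1}\|w^*\|_\infty>0 .
\]
By continuity again, this persists when a small positive constant is added to $K_0$, and thus to $K_T$. These choices involve only the measures of the cells, so they can be made before the splitting.

Now apply Lemma~\ref{lem:hide}. Orthogonality to $\phi_t$ says that $\hat w$ has the same mean on $J_t$, $A_t$ and $A_{t+2}$. So $\hat w$ has the same mean on $J_{\ell+1}$ and $J_T$, and $\|\hat w-w^*\|_\infty\ge|w_{\ell+1}-w_T|/2$.
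\end{proof}

That proof places the error on cells of negligible measure. To affect the value, the measures must decay slowly.

\begin{proposition}\label{prop:path}
Let $\kappa\ge16$, $n\ge2$, $h=\kappa^{-1/2}$, $\gamma=1-h$, $d=h\gamma^{n+1}$ and $\beta=0$. For every splitting, $K_{n-1}$ and $K_n$ take values in $[0,1]$ and
\[
M(K_{n-1})-M(K_n)\gtrsim\kappa^{-5}e^{-14n/\sqrt\kappa}.
\]
\end{proposition}

\begin{proof}
Both kernels are at most $d/(h\gamma^s)\le1$ on $C_s\times C_{s+1}$. Let $w^*$ be the solution of~\eqref{eq:path} for $T=n$, and write
\[
w_s=-\nu\log d+(-1)^s\theta x_s,\qquad\Delta_s=x_{s-1}-x_s .
\]
Let $E_+(t)=e^t-1$ and $E_-(t)=1-e^{-t}$. Both are increasing, vanish at $0$, and satisfy $E_-\le E_+$. Equation~\eqref{eq:path} becomes
\begin{gather}
\theta x_0+\Delta_1=\log\frac{1+\gamma}\gamma\in[\log2,1],\label{eq:bdry}\\
a_sE_\pm(\Delta_s)=E_\pm(\theta x_s)+b_sE_\mp(\Delta_{s+1})\qquad(1\le s\le n+2),\label{eq:rec}
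\end{gather}
with the upper signs for odd $s$, and without the last term for $s=n+2$. By downward induction, all the $x_s$ and $\Delta_s$ have the sign of $x_{n+2}$. This sign is positive by~\eqref{eq:bdry}. Thus $0<x_{n+2}<\dots<x_0\le\kappa$.

We claim that, for $s\ge1$, $x_s\le1/20$ implies $\Delta_s\le y$, where $y=5hx_s$. We argue by downward induction. Since $y\le h/4\le1/16$,
\[
2E_+(\theta x_s)\le3h^2x_s\le\tfrac23h\,E_-(y),\qquad
\gamma E_+(y)=\gamma e^yE_-(y)\le(1-\tfrac23h)E_-(y).
\]
For $s=n+2$ we have $\Delta_s=\theta x_s\le y$. For $s=n+1$ we have $\Delta_{s+1}\le\theta x_s$, so~\eqref{eq:rec} gives $hE_-(\Delta_s)\le2E_+(\theta x_s)\le hE_-(y)$. For $s\le n$ we have $\Delta_{s+1}\le y$ by induction, so
\[
E_-(\Delta_s)\le2E_+(\theta x_s)+\gamma E_+(y)\le E_-(y).
\]
This proves the claim. If we had $x_{n+2}\le e^{-5h(n+2)}/20$, the claim would give $x_0\le1/20$, contradicting~\eqref{eq:bdry}. Therefore
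\[
|w_n-w_{n+2}|\ge\theta\Delta_{n+2}=\theta^2x_{n+2}\ge2g_0,\qquad g_0=\tfrac1{40}\,\theta^2e^{-5h(n+2)} .
\]

Let $w'$ be the solution of~\eqref{eq:path} for $T=n-1$. It is constant on $A_n=J_n\cup A_{n+2}$, so $e^{\kappa w'}$ is orthogonal to $\phi_n$ and $f_{K_n}(w')=f_{K_{n-1}}(w')$. Also, $g=w^*-w'$ satisfies $|g|\ge g_0$ on one of the cells $J_n$, $A_{n+2}$. Each has measure at least $d$, and $e^{-w^*}\ge d^\nu/e\ge d/e$. By~\eqref{eq:gap},
\[
(2+\theta)\big(M(K_{n-1})-M(K_n)\big)\ge\int e^{-w^*}(e^g-1-g)\ge\frac{d^2g_0^2}{3e}.
\]
The result follows from $\gamma\ge e^{-2h}$.
\end{proof}

\subsection{Varying Regularization and Discrete Measures}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts \textup{(2)--(4)}]
Let $k=\delta^{2\kappa+1}$. For $0\le K\le1$, the kernel $K'=k+(1-k)K$ comes from a cost in $[0,(2\lambda+\eps)L]$. A product with $K'$ is obtained from one with $K$, and $M(K)\le M(K')\le M(K)+\delta$ by Lemma~\ref{lem:M}. We may thus regard the algorithm as acting on $K$, with output in $[M(K)-\delta,M(K)+2\delta]$.

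Suppose it uses at most $\ell\ge1$ rounds, and let $n=\ell+1$. We show below that in each setting, both families admit a splitting with
\begin{equation}\label{eq:close}
M(K_{n-1})-M(K_n)\le4\delta .
\end{equation}
Given this, and since $8\delta\le\sqrt\delta$, Proposition~\ref{prop:layers} yields
\[
n\ge\frac\kappa4\log\Big(1+\frac L{2\log\kappa}\Big),
\]
which is the first term of $Q$ up to a constant. Proposition~\ref{prop:path} yields $14n\ge\sqrt\kappa\,(L-5\log\kappa-O(1))$. This gives $n\gtrsim\sqrt\kappa L$ unless $L\lesssim\log\kappa$, in which case the first term of $Q$ dominates. Hence $\ell\ge n/2\gtrsim Q$.

\emph{Part \textup{(2)}.} Here~\eqref{eq:close} follows at once from Lemma~\ref{lem:hide}.

\emph{Part \textup{(3)}.} Restrict to $K$ with values in $\{0,1\}$. The cost $c$ of $K'$ then takes two known values, so every $g(c)$ is a known affine function of $K$. On these inputs the algorithm is therefore a product algorithm. Extend it arbitrarily to other answers and apply Lemma~\ref{lem:hide}. It remains to replace each $K\in\{K_{n-1},K_n\}$ by a $\{0,1\}$-valued kernel $H$ with the same answers and the same mass.

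The kernel $K$ is constant on products of finitely many cells. By repeated halving with Theorem~\ref{thm:lyap}, there is a measurable $\xi:Z\to[0,1]$ such that
\[
\int_{C\cap\{\xi\in U\}}g=|U|\int_Cg
\]
for each cell $C$, each Borel set $U\subset[0,1]$, and each $g$ that is constant or was submitted by the algorithm. Let $H(x,y)=1$ if the fractional part of $\xi(x)+\xi(y)$ is less than $K(x,y)$, and $H(x,y)=0$ otherwise. Then $H$ and $K$ act in the same way on the submitted functions, and on all functions that are constant on cells. For $t>0$, the kernels $H+t$ and $K+t$ consequently have the same fixed point $w^*$, hence the same mass. Letting $t\to0$ and using Lemma~\ref{lem:M} gives $M(H)=M(K)$.

\emph{Part \textup{(4)}.} Count each product as a round. We may assume $\ell\le Q$. Identify vectors with step functions on $I$ equal intervals. Running the algorithm on the matrix $\bar K$ of block averages of $K$ is then a product algorithm for $K$.

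In the proof of Lemma~\ref{lem:hide}, choosing $J_t$ now amounts to choosing its measure in each interval, between $0$ and the measure of $A_t$ there, subject to at most $\ell+1$ linear equations. Take a vertex of this nonempty polytope. It has at most $\ell+1$ coordinates strictly between their bounds. So the sets $A_1,A_2,J_1,\dots,J_n$ cut at most $(\ell+1)^2+2\le9\ell^2$ intervals. For $K\in\{K_{n-1},K_n\}$ we have $\bar K=K$ outside the corresponding rows and columns. By Lemma~\ref{lem:M},
\[
|M(\bar K)-M(K)|\le2\sqrt{9\ell^2/I}\le\delta/2,
\]
and~\eqref{eq:close} follows.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

The algorithm has three phases. Scaling iterations first reduce the uniform error. Large steps then reduce it faster, except on a set of very small mass. A momentum method in a small box finishes the computation.

Throughout, $\kappa$ and $\delta$ are as in Theorem~\ref{thm:main}. We replace $K$ by $K+(\delta/2)^{2\kappa+1}$, which requires no extra products. This increases $f_K$, and increases $M$ by at most $\delta/2$. From now on $f$, $w^*$ and $\sigma^*=e^{-w^*}$ refer to the new kernel. It suffices to find $w$ with
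\begin{equation}\label{eq:goal}
f(w)\le f(w^*)+\delta,
\end{equation}
and to return $w$ and $f(w)/(2+\theta)$. The new mass lies in $[\delta/2,2]$, so $\int_Z\sigma^*\le4$.

\subsection{Scaling Iterations}

\begin{lemma}\label{lem:phase1}
For $0<R\le4L$, at most $(\kappa+1)\log(4L/R)+4$ products yield $w$ with $\|w-w^*\|_\infty\le R$ and $m(w)\le e^{-w}$.
\end{lemma}

\begin{proof}
The kernel lies between $(\delta/2)^{2\kappa+1}$ and $2$, so $u^*=Sv^*$ has oscillation at most $2\log(2/\delta)$. Also $\int e^{-u^*}\in[\delta/2,2]$. The same holds for $v^*$, and hence $\|w^*\|_\infty\le3\log(2/\delta)\le4L$.

Starting from $0$, after $j+1$ scaling updates the error is at most $4Lz^j\le4Le^{-j/(\kappa+1)}$. Once this is at most $R$, set $u\leftarrow\min(u,Sv)$ and then $v\leftarrow\min(v,S'u)$. The error stays at most $R$. On $X$ one has $m(w)=e^{-u}e^{(\kappa+1)(u-Sv)}$, so the first update gives $m(w)\le e^{-w}$ there. The second does the same on $Y$, and can only lower $m(w)$ on $X$.
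\end{proof}

\subsection{Large Steps}\label{sec:large}
In terms of $\sigma=e^{-w}$, a scaling update is the geometric mean $\sigma\leftarrow\sigma^zm(w)^{1-z}$, with weight $1-z\approx1/\kappa$. We replace it by an arithmetic mean with a larger weight, on both sides at once:
\begin{equation}\label{eq:large}
\boxed{\ \sigma^+=(1-\eta)\,\sigma+\eta\,m(w),\qquad w^+=-\log\sigma^+,\qquad\eta=\frac{\log\kappa}{24\,\kappa}.\ }
\end{equation}
Each step uses two products. For large $\kappa$ the fixed point $w^*$ is unstable under~\eqref{eq:large}. The iterates nevertheless approach a small neighborhood of it.

\begin{proposition}\label{prop:large}
There is a universal $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $L\le\kappa^{1/8}$ and $R\ge1$. Start from $w$ with $\|w-w^*\|_\infty\le R$ and $m(w)\le e^{-w}$. After $\lceil160(R+\log L)/\eta\rceil$ steps of~\eqref{eq:large},
\[
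m(w)\le\kappa^{1/8}e^{-w}\qquad\text{and}\qquad\int_{\{|w-w^*|>1/L\}}e^{-w}\le\delta/8 .
\]
\end{proposition}

\begin{proof}
Put $\alpha=\kappa^{1/8}$, $\rho=1/L$ and $p=40L^2$. Since $L^3\alpha^2\le\kappa^{5/8}$, we can choose $\kappa_0$ so that
\begin{equation}\label{eq:param}
\kappa\eta\ge1,\qquad(1-\eta)^{-(2\kappa+1)}\le e^{3\kappa\eta}=\alpha,\qquad p\eta\alpha^2\le\rho/80 .
\end{equation}

\emph{Step 1: the marginals stay bounded.} Let $q=m(w)/\sigma$. At a given point, $\sigma$ is multiplied by $1-\eta+\eta q\ge(1-\eta)(1+\eta q)$. On the other side, $e^{\kappa w}$ is multiplied by at most $(1-\eta)^{-\kappa}$. By Bernoulli's inequality,
\[
q^+\le(1-\eta)^{-(2\kappa+1)}\frac{q}{(1+\eta q)^{\kappa+1}}\le\frac\alpha{\kappa\eta}\le\alpha .
\]
Thus $m(w)\le\alpha\sigma$ and $|\sigma^+/\sigma-1|\le\eta\alpha$ at every step.

\emph{Step 2: a sign identity.} Let $g=w^*-w$, so that $r_w=r^*e^{-\kappa(g(x)+g(y))}$. Then
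\begin{equation}\label{eq:sign}
\int_Z\sinh(pg)\,(m(w)-\sigma^*)=\iint\big(\sinh pg(x)+\sinh pg(y)\big)(r_w-r^*)\le0,
\end{equation}
because the first factor has the sign of $g(x)+g(y)$ and the second has the opposite sign. This is a form of complete accretivity in the sense of B\'enilan and Crandall~\cite{BC}.

\emph{Step 3: a Lyapunov function.} Let $\xi=\sigma/\sigma^*=e^g$ and $G=\xi^p+\xi^{-p}$, and define
\[
\mathcal E=\int_Z\sigma^*\Psi(\xi),\qquad\Psi(\xi)=\frac p{p+1}\,\xi^{p+1}+\frac p{p-1}\,\xi^{1-p}.
\]
Then $\frac12\int\sigma G\le\mathcal E\le2\int\sigma G$, $\Psi'(\xi)=2p\sinh(pg)$ and $\Psi''(\xi)=p^2G/\xi$. Since $(p+1)\eta\alpha\le1/2$, we have $\Psi''\le2\Psi''(\xi)$ between $\xi$ and $\xi^+$. Write $\sigma^+-\sigma=\eta(m(w)-\sigma^*)-\eta\sigma(1-e^{-g})$. Taylor's formula and~\eqref{eq:sign} give
\begin{equation}\label{eq:lyap}
\mathcal E^+\le\mathcal E-\eta p\int\sigma G\,\tanh(pg)(1-e^{-g})+p^2\eta^2\alpha^2\int\sigma G .
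\end{equation}
The first integrand is nonnegative.

\emph{Step 4: decay.} Let $\varrho=p^{-1}\log\mathcal E$. Suppose first that $\varrho\ge\rho/4$, and put $a=\min(1,\varrho/2)\ge\rho/8$. As $pa\ge1$, we have $\tanh(pg)(1-e^{-g})\ge2a/5$ wherever $|g|\ge a$. On the remaining set,
\[
\int_{\{|g|<a\}}\sigma G\le8e^{1+pa}\le22\,e^{-p\varrho/2}\mathcal E\le44\,e^{-5L}\int\sigma G\le\frac12\int\sigma G .
\]
By~\eqref{eq:param}, $p\eta\alpha^2\le a/10$. So~\eqref{eq:lyap} gives $\mathcal E^+\le\mathcal E-\frac{\eta pa}{10}\int\sigma G\le(1-\frac{\eta pa}{20})\mathcal E$, and therefore
\[
\varrho^+\le\varrho-\frac\eta{40}\min(1,\varrho).
\]
If instead $\varrho<\rho/4$, then~\eqref{eq:lyap} gives $\varrho^+\le\varrho+2p\eta^2\alpha^2\le\rho/2$. The inequality $\varrho\le\rho/2$ thus persists once it holds.

Initially $\mathcal E\le16e^{(p+1)R}$, so $\varrho\le2R$. It takes at most $\lceil80R/\eta\rceil$ steps to reach $\varrho\le1$, and $\lceil40\log(2L)/\eta\rceil$ more to reach $\varrho\le\rho/2$. From then on,
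\[
\int_{\{|g|>\rho\}}\sigma\le2\mathcal Ee^{-p\rho}\le2e^{-20L}\le\delta/8.\qedhere
\]
\end{proof}

\subsection{Momentum in a Box}
The last phase is an accelerated gradient method of the type of Auslender and Teboulle~\cite{AT}. As in~\cite{ALOW}, a box constraint keeps successive iterates uniformly close. An extra descent step keeps their marginals bounded.

\begin{proposition}\label{prop:box}
Let $w^0=(u^0,v^0)$ and $\sigma^0=e^{-w^0}$ satisfy $m(w^0)\le\alpha\sigma^0$, where $1\le\alpha\le\kappa$. Let $0<\rho\le1$ and $\mathcal B=\{w:\|w-w^0\|_\infty\le\rho\}$. Suppose that $\tau>0$ satisfies
\begin{equation}\label{eq:tau}
50\,\kappa\alpha\tau^2e^{4\kappa\tau\rho}\le1 .
\end{equation}
Then $4j$ products yield $w\in\mathcal B$ with $f(w)\le\inf_{\mathcal B}f+3(1-\tau)^j\int\sigma^0$.
\end{proposition}

\begin{proof}
Use the norm $\|g\|^2=\int\sigma^0g^2$. On $\mathcal B$, $f$ is $\mu$-strongly convex with $\mu=1/e$. Start from $w=\zeta=w^0$. One iteration sets
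\begin{gather*}
\tilde w=(1-\tau)w+\tau\zeta,\qquad F(\cdot)=f(\tilde w)+\langle\nabla f(\tilde w),\cdot-\tilde w\rangle+\tfrac\mu2\|\cdot-\tilde w\|^2,\\
\zeta^+=\operatorname*{argmin}_{\mathcal B}\Big(F+\frac{\mu(1-\tau)}{2\tau}\|\cdot-\zeta\|^2\Big),\qquad\hat w=(1-\tau)w+\tau\zeta^+ .
\end{gather*}
The minimization is pointwise and explicit. We then obtain $w^+$ from $\hat w=(\hat u,\hat v)$ by
\[
u^+=\max\big(u^0-\rho,\min(\hat u,S\hat v)\big),\qquad v^+=\max\big(v^0-\rho,\min(\hat v,S'u^+)\big).
\]
An iteration uses four products.

Each of the last two updates moves a potential pointwise toward its partial minimizer without crossing it, so $f(w^+)\le f(\hat w)$. After the first update, there are two cases at a point $x$. Either $u^+(x)\le S\hat v(x)$, and the marginal at $x$ is at most $e^{-u^+(x)}\le e\sigma^0(x)$. Or $u^+(x)=u^0(x)-\rho$, and since $\hat v\le v^0+\rho$, the marginal is at most $m(w^0)(x)$. The same reasoning applies on $Y$, and the second update only lowers the marginal on $X$. So every iterate satisfies $m(w)\le e\alpha\sigma^0$.

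Every point of the segment $[\tilde w,\hat w]$ is within $2\tau\rho$ of $w$ in the uniform norm. Along it, the second derivative of $f$ in a direction $g$ is therefore at most
\[
e\|g\|^2+\kappa e^{4\kappa\tau\rho}\iint r_w\,(g(x)+g(y))^2\le\Lambda\|g\|^2,\qquad\Lambda=9\kappa\alpha e^{4\kappa\tau\rho}.
\]
By~\eqref{eq:tau}, $\tau\le1/2$ and $\Lambda\tau^2\le\mu(1-\tau)$. Since $\hat w-\tilde w=\tau(\zeta^+-\zeta)$, and $F$ is convex and below $f$ on $\mathcal B$,
\[
f(w^+)\le(1-\tau)f(w)+\tau F(\zeta^+)+\tfrac\mu2(1-\tau)\|\zeta^+-\zeta\|^2 .
\]
The last two terms are the minimum over $\mathcal B$ of a $\mu$-strongly convex function. Comparing with any $\bar w\in\mathcal B$ gives
\[
f(w^+)-f(\bar w)+\tfrac\mu2\|\bar w-\zeta^+\|^2\le(1-\tau)\Big(f(w)-f(\bar w)+\tfrac\mu2\|\bar w-\zeta\|^2\Big).
\]
Initially the bracket is at most $(1+\theta\alpha+\mu/2)\int\sigma^0\le3\int\sigma^0$.
\end{proof}

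\subsection{Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part \textup{(1)}]
\emph{Case 1: $\kappa\ge\kappa_0$ and $L\le\kappa^{1/8}$.} Apply Lemma~\ref{lem:phase1} with $R=\min(4L,\log\kappa)$, then Proposition~\ref{prop:large}, and call the result $w^0$. Since $\log L\le R$, this takes
\[
O\Big(\kappa\log\frac{4L}R+\frac{\kappa R}{\log\kappa}\Big)=O\Big(\kappa\log\Big(1+\frac L{\log\kappa}\Big)\Big)
\]
products. Let $\rho=1/L$, $\alpha=\kappa^{1/8}$ and $B=\{|w^0-w^*|>\rho\}$. Then $\int_B\sigma^0\le\delta/8$ and $\int\sigma^0\le4e+\delta/8\le11$.

The box $\mathcal B$ need not contain $w^*$, but the pointwise projection $\bar w$ of $w^*$ onto it is nearly optimal. Indeed, $\bar w=w^*$ outside $B$, and $e^{-\bar w}\le e\sigma^0$ on $B$. If the projection raises neither $u^*(x)$ nor $v^*(y)$, then $r_{\bar w}\le r^*$ at $(x,y)$. If it raises $u^*(x)$, then $x\in B$ and $\bar u(x)=u^0(x)-\rho$, so $r_{\bar w}\le r_{w^0}$ at $(x,y)$. The same holds for $v^*(y)$. Hence
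\[
f(\bar w)\le f(w^*)+e\int_B\sigma^0+\theta\int_Bm(w^0)\le f(w^*)+\delta/2 .
\]
Apply Proposition~\ref{prop:box} with $\tau=L\log\kappa/(16\kappa)$. The left side of~\eqref{eq:tau} is at most $\kappa^{-3/8}\log^2\kappa$, which is below $1$ after enlarging $\kappa_0$ if necessary. So $O(L/\tau)=O(\kappa/\log\kappa)$ further products give~\eqref{eq:goal}.

\emph{Case 2: $L>\kappa^{1/8}$ or $\kappa<\kappa_0$.} Apply Lemma~\ref{lem:phase1} with $R=\kappa^{-1/2}$. Then apply Proposition~\ref{prop:box} with $\rho=R$, $\alpha=1$ and $\tau=R/10$. Condition~\eqref{eq:tau} holds, $w^*\in\mathcal B$ and $\int\sigma^0\le11$. We reach~\eqref{eq:goal} with
\[
O\big(\kappa\log(L\sqrt\kappa)+\sqrt\kappa L\big)
\]
products. If $\kappa<\kappa_0$, this is $O(L)$. If $L>\kappa^{1/8}$, then
\[
\log(L\sqrt\kappa)\le5\log L\lesssim\log\Big(1+\frac L{8\log L}\Big)\le\log\Big(1+\frac L{\log\kappa}\Big).
\]
In both situations the count is $O(Q)$.
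\end{proof}

\subsection{Comments}
By~\eqref{eq:gap}, the output also defines a plan for the original kernel with $\KL(r^*|r_w)\le(2\kappa+1)\delta$. Apart from products, the algorithm uses only pointwise operations and integrals over $X$ or $Y$.

The constants have not been optimized and $\kappa_0$ is very large, so we make no claim about the practical speed of~\eqref{eq:large}. The lower bounds do not cover randomized algorithms. They also do not exclude that varying $\eps$ gives better guarantees depending on the number of points.

\appendix
\section{Reminder on Vector Measures}

We use the following consequence of Lyapunov's convexity theorem; see~\cite[Theorem~5.5]{Rudin}.

\begin{theorem}\label{thm:lyap}
Let $A\subset[0,1]$ be measurable, let $g_1,\dots,g_k$ be integrable and let $\omega\in[0,1]$. There is a measurable $J\subset A$ with $\int_Jg_i=\omega\int_Ag_i$ for all $i$.
\end{theorem}

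\end{document}
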